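# The Critical Dwell Time for Consistent Identification of Piecewise Constant Parameters

Claude

*Autonomous unpublished manuscript*

**Summary.** We study a linear regression whose parameters jump among $N\ge2$ unknown values (modes) at unknown instants. The regressor and the switching signal are exogenous. The disturbance has enough bounded moments and zero conditional mean beyond a known horizon $\tau$. Its size and distribution are unknown and may change with time and with the mode. Suppose that the regressor is bounded and uniformly exciting on arbitrarily short intervals, and that each mode is active for a positive fraction of the time. We prove that an estimator consistent for all such systems exists if and only if the minimal dwell time exceeds $2(N-1)\tau$. For affinely independent modes, any dwell time above $2\tau$ suffices. The proposed law detects no switches and stores a fixed number of running sums. Its error for a mode that has been active for total time $\mu(t)$ is of order $\sqrt t/\mu(t)$, which is optimal in the worst case. If switching may depend on past outputs, no dwell time suffices for this class of disturbances.

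**Keywords:** identification, linear regression, piecewise constant parameters, unknown switching, dwell time, finite excitation, consistency

## 1 Introduction

Many problems of adaptive control and observation reduce to a linear regression equation whose parameters stay constant for a while and then jump. The jumps are often between finitely many operating modes, and neither the modes nor the switching instants are known. Existing methods fall into two groups:

- methods that follow the current parameter value by discarding old data;
- methods that pool the data of many dwell intervals in order to learn the modes.

Our starting point, the work of Glushchenko and Lastochkin [1], belongs to the first group. It detects each switch from a residual, resets its filters, and uses the finite excitation that follows the switch. Other laws that remain alert to jumps are given in [2, 3]. Under a disturbance, the error in [1] converges only to a neighbourhood of zero. This is inherent in resetting, since the estimator never averages over more than one dwell interval.

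Methods of the second group can average indefinitely, but they must find out which data belong together. Multiple-model schemes [4] decide this by testing residuals. If the disturbance is comparable with the jumps and the dwell intervals are bounded, such decisions remain unreliable however long the record is.

The consistent methods we know avoid this difficulty through an extra assumption. The algebraic approach [5] has been made consistent for i.i.d. noise from a known parametric family [6]. The noise law may be unknown if the noise is i.i.d. and the mode sequence is stationary [7]. Segmentation methods are consistent when the segments grow with the sample size [8].

There is also a classical theory of data that arrive in *known groups*, each drawn from one mode. Groups of $2N-1$ observations are necessary and sufficient to identify $N$ components [9, 10, 11], and three suffice under linear independence [12]. Mixtures of dynamical systems have been learned from separate trajectories in this way [13]. A switched regression, however, does not reveal the group boundaries.

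The question is therefore whether a fixed dwell time is enough on its own to remove the residual error of [1], and how long it has to be. The contribution is as follows.

**C1)** We construct a law that needs no switching instants, no model of the switching and no model of the noise distribution. It assumes exogenous regressor and switching, a zero-mean disturbance with finite memory and bounded moments, and a fixed number of exciting windows between switches. That number does not depend on the noise level or on the required accuracy (Theorem 1).

**C2)** For regressors that are exciting on all time scales, the critical dwell time for $N$ arbitrary modes is exactly $2(N-1)\tau$. It stays the same when a grid containing all switching instants is disclosed (Theorem 2).

**C3)** The rate of the law is optimal in the worst case (Theorem 3), and exogeneity of the switching cannot be dropped (Theorem 4).

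Section 2 states the problem and Section 3 contains the results. Section 4 discusses tuning and related work, and Section 5 gives examples. Proofs are in the Appendix.

We write $\otimes$ for the tensor product and $\|\cdot\|$ for the Euclidean norm of an array. For $x\in\mathbb R^n$, put $\bar x=(1,x^{\rm T})^{\rm T}$. The symbol $O_P$ denotes boundedness in probability.

**Definition 1.** A regressor $\varphi$ is *finitely exciting* (FE) on an interval $W$ with level $\alpha>0$ if $\int_W\varphi\varphi^{\rm T}dt\ge\alpha I$. It is *exciting on all time scales* if, for every $T>0$, it is FE on all intervals of length $T$ with a common level $\alpha(T)>0$.

For example, a vector of linearly independent finite sums of harmonics is exciting on all time scales. Indeed, time shifts preserve amplitudes, and all norms on the span of finitely many harmonics are equivalent.

**Definition 2.** Points $\Theta_1,\dots,\Theta_N\in\mathbb R^n$ have *interpolation degree at most* $\rho$ if there are polynomials $L_1^*,\dots,L_N^*$ of degree at most $\rho$ with $L_i^*(\Theta_l)=\delta_{il}$.

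Replacing $L_N^*$ by $1-\sum_{i<N}L_i^*$, we always take $\sum_iL_i^*\equiv1$. Any $N$ distinct points have degree at most $N-1$. Affinely independent points have degree at most $1$. Almost every set of at most $\binom{n+\rho}{\rho}$ points has degree at most $\rho$.

## 2 Problem statement

Consider
$$
y(t)=\varphi^{\rm T}(t)\Theta_{\kappa(t)}+w(t),\qquad t\ge0. \tag{1}
$$
Here $y(t)\in\mathbb R$ and $\varphi(t)\in\mathbb R^n$ are measured. The distinct modes $\Theta_1,\dots,\Theta_N$, the right-continuous switching signal $\kappa$ and the disturbance $w$ are unknown.

**Assumption 1.** For known $T_{\min}>0$, $\tau>0$ and an integer $\rho\ge1$:

1. $\varphi$ is deterministic, measurable and bounded;
2. $\kappa$ is deterministic, and consecutive switches are at least $T_{\min}$ apart;
3. the modes have interpolation degree at most $\rho$;
4. $w$ is progressively measurable for a filtration $\mathcal F_t$, trivial for $t<0$, and
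$$
\mathrm E\,[w(t)\mid\mathcal F_{t-\tau}]=0,\qquad \sup_t\mathrm E\,|w(t)|^{8\rho+4}<\infty . \tag{2}
$$

Let $\mu_i(t)$ be the time spent in mode $i$ during $[0,t]$. An estimator produces a finite set $\hat S(t)$ from the data on $[0,t]$. For given $\varphi$, $T_{\min}$, $\tau$ and $\rho$, we call it *consistent* if
$$
\hat S(t)\to\{\Theta_1,\dots,\Theta_N\}\quad\text{in Hausdorff distance, in probability,} \tag{3}
$$
for every system that satisfies Assumption 1 and has $\liminf_{t\to\infty}\mu_i(t)/t>0$ for all $i$. The goal is to decide when a consistent estimator exists and to construct one.

*Remark 1.* Condition (2) holds for every bounded zero-mean process with dependence range at most $\tau$. The disturbance may be skewed, nonstationary, different in different modes, and much larger than the jumps. The number of switches may be finite or infinite. They may be synchronized with the regressor, and their frequencies need not converge. Random $\varphi$ and $\kappa$ are covered if the assumptions hold conditionally on them.

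## 3 Main result

The method has two steps. Section 3.1 converts (1) into two running sums whose expectations have a simple form wherever the switches are. Section 3.2 extracts the modes from these sums. Section 3.3 shows that the dwell time required for this is the least possible.

### 3.1 Parametrization without switch detection

Choose $T>0$ and $\alpha>0$. Among the windows $[mT,(m+1)T)$, $m=0,1,\dots$, keep those on which $\varphi$ is FE with level $\alpha$, and number them $W_1,W_2,\dots$. Define
$$
z_k=\Big(\int_{W_k}\varphi\varphi^{\rm T}dt\Big)^{-1}\int_{W_k}\varphi y\,dt,\qquad q=\lceil\tau/T\rceil+1,\qquad s=\rho q. \tag{4}
$$

**Assumption 2.** Infinitely many windows are kept, and at least $2s+1$ of them lie between any two consecutive switches.

This is a finite excitation requirement. The regressor may vanish for arbitrarily long periods.

**Proposition 1.** *Under Assumptions 1 and 2, the sequence $z_k$ has the following properties.*

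*(P1) It is adapted to a filtration $\mathcal G_k$, trivial for $k\le0$. The vectors $a_k=\mathrm E[z_k\mid\mathcal G_{k-q}]$ are deterministic, and $\sup_k\mathrm E\|z_k\|^{8\rho+4}<\infty$.*

*(P2) The indices split into consecutive runs, with at most one extra index in front of each run. On each run, $a_k$ equals one of the modes. Neighbouring runs carry different modes. Every run except possibly the first has at least $2s+1$ elements.*

The proof is in Appendix A.

An extra index corresponds to a window that contains a switch. Its mean $a_k$ mixes two modes in an unknown way. Such windows may form a positive fraction of the data, so their effect has to be cancelled exactly. The rest of Sections 3.1 and 3.2 uses only (P1), (P2) and part 3 of Assumption 1, and is valid for any integer $q\ge1$.

Introduce the products
$$
Z_k^m=\bar z_k\otimes\bar z_{k+q}\otimes\dots\otimes\bar z_{k+(m-1)q},\qquad Z^0_k=1.
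$$
With $H=4s+q$, form the sums
$$
\mathcal U_K=\sum_{k=1}^{K-H}Z_k^{2\rho}\otimes(z_{k+2s+1}-z_{k+2s})\otimes Z^{\rho}_{k+2s+q+1},\qquad
\mathcal V_K=\sum_{k=1}^{K-H}Z_k^{4\rho+2}. \tag{5}
$$

The difference in $\mathcal U_K$ takes the place of a detector. Its mean is zero away from the switches. Across a switch it telescopes to the jump, so the mixed window drops out. Whenever its mean is nonzero, the dwell time forces all factors on its left into the old mode and all factors on its right into the new one.

Among the indices $1,\dots,K$, let $K_i$ be the number that lie in runs of mode $i$. Let $\nu_i$ be the number of these runs, and $\nu_{il}$ the number of transitions from mode $i$ to mode $l$.

**Proposition 2.** *Let (P1), (P2) and part 3 of Assumption 1 hold.*

*(a) The expectations of $\mathcal U_K$ and $\mathcal V_K$ are obtained by replacing each $z_k$ with $a_k$. The deviation $\eta_K=\|\mathcal U_K-\mathrm E\,\mathcal U_K\|+\|\mathcal V_K-\mathrm E\,\mathcal V_K\|$ satisfies $\mathrm E\,\eta_K^2\le CK$, and $\eta_K=o(\sqrt K\ln K)$ almost surely.*

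*(b) Uniformly in the switching signal,*
$$
\mathrm E\,\mathcal U_K=\sum_{i\ne l}\nu_{il}\,\bar\Theta_i^{\otimes(\rho+1)}\otimes c_{il}+O(1),\qquad
c_{il}=\bar\Theta_i^{\otimes(\rho-1)}\otimes(\Theta_l-\Theta_i)\otimes\bar\Theta_l^{\otimes\rho}. \tag{6}
$$

*(c) The tensors $c_{il}$, $i\ne l$, are linearly independent.*

The proof is in Appendix B.

Thus $\mathcal U_K$ reveals the modes that are visited often. The sum $\mathcal V_K$ is needed for modes with few but long visits.

### 3.2 Identification law

A *candidate* $\xi$ consists of finitely many points $\vartheta_j\in\mathbb R^n$ and coefficient tensors $\ell_j$. The polynomials $L_j(x)=\langle\ell_j,\bar x^{\otimes\rho}\rangle$ must satisfy
$$
L_j(\vartheta_{j'})=\delta_{jj'},\qquad \sum_jL_j\equiv1. \tag{7}
$$
By (7), a candidate has at most $\binom{n+\rho}{\rho}$ points. Let $\|\xi\|$ be the norm of all its entries, and put $d_i(\xi)=\min_j\|\Theta_i-\vartheta_j\|$. The true modes and the polynomials $L_i^*$ form a candidate $\xi^*$.

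For a candidate, set
$$
L_j[k]=\langle\ell_j,Z_k^\rho\rangle,\qquad e_j[k]=L_j[k]\,(z_{k+s}-\vartheta_j),
$$
and define the residuals
$$
\begin{aligned}
U_j&=\sum_{k=1}^{K-H}e_j[k]\otimes Z^{\rho-1}_{k+s+q}\otimes(z_{k+2s+1}-z_{k+2s})\otimes Z^\rho_{k+2s+q+1},\\
V_j&=\sum_{k=1}^{K-H}L_j[k]\,L_j[k+2s+q]\;e_j[k+s]\,\big(1,\ e_j^{\rm T}[k+3s+q]\big).
\end{aligned} \tag{8}
$$
These are linear functions of $\mathcal U_K$ and $\mathcal V_K$ with coefficients polynomial in $\xi$. No past data are needed to evaluate them. Put
$$
F_K(\xi)=\sum_j\big(\|U_j\|+\|V_j\|\big),\qquad \bar F_K(\xi)=\sum_j\big(\|\mathrm E\,U_j\|+\|\mathrm E\,V_j\|\big).
$$

**Proposition 3.** *Under the conditions of Proposition 2, there are constants $C$ and $\gamma$, independent of $K$ and of the switching signal, such that $\bar F_K(\xi^*)\le C$ and*
$$
K_i\,d_i(\xi)\le C(1+\|\xi\|)^\gamma\big(\bar F_K(\xi)+1\big) \tag{9}
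$$
*for every candidate $\xi$ and every mode $i$.*

The proof is in Appendix C.

The identification law is
$$
\hat\xi_K\in\arg\min\big\{F_K(\xi)+\sqrt K\,\|\xi\|:\ \xi\text{ has at most }M\text{ points}\big\}. \tag{10}
$$
The objective is continuous and coercive on a closed set, so a measurable minimizer exists. If $N$ is unknown, take $M=\hat N_K$. This is the least $M$ for which the minimum in (10) is at most $\sqrt K\ln^2K$, or $1$ if there is no such $M$.

**Theorem 1.** *Let Assumptions 1 and 2 hold or, more generally, let the conditions of Proposition 2 hold.*

*(a) Fix $M\ge N$ and $\delta>0$. There is a constant $C$ such that, for every $K>H$, with probability at least $1-\delta$,*
$$
K_i\,d_i(\hat\xi_K)\le C\sqrt K,\qquad i=1,\dots,N. \tag{11}
$$
*The constant does not depend on the switching signal. It depends on the disturbance only through the moment bound.*

*(b) For fixed $M\ge N$ and some $\gamma'$, almost surely $K_i\,d_i(\hat\xi_K)=O(\sqrt K\ln^{\gamma'}K)$.*

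*(c) Suppose that $\min_iK_i\ge K^{1/2+\epsilon}$ for some $\epsilon>0$ and all large $K$. Then almost surely $\hat N_K=N$ for all large $K$, and the points given by (10) with $M=\hat N_K$ converge to the modes.*

The proof is in Appendix D.

**Algorithm 1.** After each exciting window:

1. Compute $z_K$ from (4) and retain the last $H+1$ such vectors.
2. Add one term to each sum in (5).
3. When an estimate is required, solve (10).

The stored state has $O\big((n+1)^{4\rho+2}+nH\big)$ entries, however long the record is.

*Remark 2.* To track $\Theta_{\kappa(t)}$, as in [1], output the estimated point nearest to the latest $z_k$. If $|w|\le w_{\max}$, then $\|z_k-a_k\|\le w_{\max}\sqrt{T/\alpha}$. Suppose this bound is less than half the smallest distance between modes. Under part (c), the tracking error then tends to zero along all instants at which the latest kept window lies in the current dwell interval. This holds even though the disturbance and the switching persist.

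### 3.3 Critical dwell time

**Theorem 2.** *Let $\varphi$ be bounded.*

*(a) Suppose that $\varphi$ is FE with level $\alpha$ on every interval of length $T$, and*
$$
T_{\min}\ge2\rho\tau+(4\rho+2)T. \tag{12}
$$
*Then (10) with $M=\hat N_K$ is consistent, and the convergence in (3) is almost sure. With $M=N$, the error for mode $i$ is $O_P(\sqrt t/\mu_i(t))$.*

*(b) If $T_{\min}\le2\rho\tau$, no estimator is consistent. This remains true if the estimator is told that $N=\rho+1$, that all switches occur at multiples of $2\rho\tau$, and that $|w|\le w_{\max}$ for any prescribed $w_{\max}>0$.*

*In particular, if $\varphi$ is exciting on all time scales, a consistent estimator exists if and only if*
$$
T_{\min}>2\rho\tau. \tag{13}
$$
*For $N\ge2$ arbitrary modes, the condition is $T_{\min}>2(N-1)\tau$.*

The proof is in Appendix E.

If $\kappa$ were known, the error would be of order $\mu_i(t)^{-1/2}$. The next theorem shows that the additional factor $\sqrt{t/\mu_i(t)}$ cannot be avoided.

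**Theorem 3.** *Let $\varphi$ be bounded, $w_{\max}>0$ and $\Lambda=\tau\lceil T_{\min}/\tau\rceil$. There is $c>0$ with the following property. Let $t\ge1024\Lambda$ be a multiple of $\Lambda$, and let $\mu\in[\sqrt{\Lambda t},\,t/2]$. For every estimate $\hat\Theta_2$ computed from $\Theta_1$ and the data on $[0,t]$, there is a two-mode system satisfying Assumption 1, with $|w|\le w_{\max}$ and $\mu/2\le\mu_2(t)\le3\mu/2$, for which*
$$
\mathrm P\big(\|\hat\Theta_2-\Theta_2\|\ge c\sqrt t/\mu_2(t)\big)\ge1/4 .
$$

The proof is in Appendix F.

**Theorem 4.** *Let $\varphi$ be bounded and exciting on all time scales. Modify Assumption 1 by allowing the switching rule to use its own past, past outputs and independent random numbers. Then no estimator is consistent, for any $T_{\min}$. This holds even for $N=2$ and $|w|\le w_{\max}$ with any prescribed $w_{\max}>0$.*

The proof is in Appendix G.

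*Remark 3.* Finite memory in (2) cannot be weakened to fading memory either. Let $\psi$ be positive and nonincreasing. Apply Theorem 2(b) with $\rho=1$, $\tau=T_{\min}/2$ and $w_{\max}=\psi(\tau)$. The resulting disturbances satisfy $|\mathrm E[w(t)\mid\mathcal F_{t-h}]|\le\psi(h)$ for all $h\ge0$, and they prevent consistency.

## 4 Discussion

### 4.1 Tuning guidelines

For $\rho$ one can always take an upper bound on $N-1$, and $\rho=1$ is enough for affinely independent modes. The window length $T$ should satisfy (12). The level $\alpha$ must be small enough for Assumption 2. None of these choices requires a bound on the disturbance or on the jumps.

Approaching the threshold (13) requires short windows. These are poorly conditioned, so the constant in (11) may become large. It also deteriorates when modes are close to each other.

Problem (10) has fixed dimension but is nonconvex, and we claim no polynomial-time algorithm for it in general. It can be replaced by linear algebra if $N\ge2$ is known and $\liminf\nu_i/K>0$ for all $i$. To do so, slice $\mathcal U_K/K$ along its first factor into matrices $\Omega_0,\dots,\Omega_n$, with rows indexed by the next $\rho$ factors. By Proposition 2,
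$$
\Omega_p=A\,D_p\,B^{\rm T}+O_P(K^{-1/2}).
$$
The columns of $A$ are $\bar\Theta_i^{\otimes\rho}$ and those of $B$ are $K^{-1}\sum_l\nu_{il}c_{il}$. Also $D_0=I$, and $D_p$ is the diagonal matrix of the $p$-th coordinates of the modes. The smallest singular values of $A$ and $B$ stay bounded away from zero.

Let $P\Sigma Q^{\rm T}$ be the rank-$N$ truncated singular value decomposition of $\Omega_0$. Without the error term,
$$
P^{\rm T}\Omega_pQ\Sigma^{-1}=(P^{\rm T}A)\,D_p\,(P^{\rm T}A)^{-1}.
$$
The eigenvectors of a generic combination of these matrices diagonalize all of them and give the modes. This is Jennrich's method [17]. The procedure is locally Lipschitz, so its error is $O_P(K^{-1/2})$.

### 4.2 Comparison with other approaches

*Detection and resetting.* Compared with [1], the law (10) converges to the exact modes under a persistent disturbance and persistent switching. In exchange it needs condition (2) and several exciting windows per dwell interval, and its rate is statistical rather than exponential.

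*Consistent methods for switched models.* Compared with [6, 7], the noise need not be i.i.d. or belong to a known family, and the switching need not be stationary. Those papers work with shorter dwell times, which is compatible with Theorem 2(b) because their noise classes are smaller. The method of [6] also treats autoregressive models, which Assumption 1 excludes.

*Grouped observations.* The use of products of separated observations, and the number $2N-1$, come from [9–12]. The construction in Theorem 2(b) adapts their moment-matching example. The new fact is that the same threshold is attainable with hidden, arbitrarily placed boundaries, even though the observations at the boundaries are corrupted.

*Difference statistics.* The sum of squared jumps can be estimated from lagged differences without locating the jumps [14, 15]. That observation is a second-order precursor of (6). The law (10) is a penalized generalized method of moments [16], and its justification rests on the global inequality (9).

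## 5 Examples

The examples are analytical. Each is a sampled-data model that satisfies (P1) and (P2) with $q=1$.

### 5.1 Simple example

Let $n=1$ and $N=2$, and let every run have at least three elements. Write $\Delta_k=z_{k+3}-z_{k+2}$. If the number of switches is at least of order $\sqrt K\ln K$, Proposition 2 gives, almost surely,
$$
\frac{\sum_k z_kz_{k+1}\Delta_k}{\sum_k z_k\Delta_k}\to\Theta_1+\Theta_2,\qquad
\frac{\sum_k z_kz_{k+1}\Delta_kz_{k+4}}{\sum_k z_k\Delta_k}\to\Theta_1\Theta_2 .
$$
Indeed, $|\nu_{12}-\nu_{21}|\le1$. So, up to bounded terms, the three sums have means $-\nu_{12}(\Theta_2-\Theta_1)^2$ multiplied by $1$, $\Theta_1+\Theta_2$ and $\Theta_1\Theta_2$.

Runs of two elements do not suffice. Take Bernoulli observations in pairs. The modes $\{0,2/3\}$ with frequencies $(1/4,3/4)$ and the modes $\{1/3,1\}$ with frequencies $(3/4,1/4)$ produce the same law.

### 5.2 Dwell intervals that are not exciting

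Let $y_k=\varphi_k^{\rm T}\Theta_{\kappa(k)}+w_k$ with deterministic $\kappa$. Let the $\varphi_k$ be bounded and i.i.d., with zero mean and known covariance $R>0$. As in randomized estimation [18], $w_k$ may be an arbitrary bounded deterministic sequence.

Then $z_k=R^{-1}\varphi_ky_k$ has conditional mean $\Theta_{\kappa(k)}$, so Theorem 1 applies with a dwell time of $2\rho+1$ samples. For affinely independent modes, three samples suffice in any dimension. When $n>3$, such a dwell interval is never finitely exciting.

## 6 Conclusion

For exogenous switching and regressors that are exciting on all time scales, $N$ arbitrary modes can be identified consistently under the disturbances (2) exactly when the dwell time exceeds $2(N-1)\tau$. Above this value, two running sums give the optimal worst-case rate without any switch detection. At or below it, even knowledge of the switching grid does not help. Regressors that depend on past disturbances, as they do in closed loop, remain to be studied.

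## Appendix A. Proof of Proposition 1

Let $\mathcal G_k$ be $\mathcal F_t$ at the right endpoint of $W_k$. The window $W_k$ starts at least $(q-1)T\ge\tau$ after $W_{k-q}$ ends. Hence $\mathcal G_{k-q}\subset\mathcal F_{t-\tau}$ for $t\in W_k$. By (2), the contribution of $w$ to $z_k$ has zero conditional mean, and the remaining contribution is deterministic. The inverse in (4) has operator norm at most $1/\alpha$, so Minkowski's inequality gives the moment bound. This proves (P1).

The kept windows contained in one dwell interval form a run, on which $a_k$ is the active mode. Any other kept window has a switching instant in its interior, and each instant is interior to at most one window. Assumption 2 now gives (P2). ∎

## Appendix B. Proof of Proposition 2

**(a)** The $k$-th summand in (5) is a product, or a difference of two products. Each product has at most $4\rho+2$ factors, whose indices lie in $[k,k+H]$ and are at least $q$ apart. Condition successively, starting from the last factor. By (P1), the conditional mean of the summand given $\mathcal G_{k-q}$ is the same expression with $z$ replaced by $a$.

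The centred summands in each residue class modulo $H+q$ are therefore martingale differences. Their second moments are bounded by Hölder's inequality, which gives $\mathrm E\,\eta_K^2\le CK$. Since $\sum_{k\ge2}(k\ln^2k)^{-1}<\infty$, martingale convergence and Kronecker's lemma give the almost sure bound.

**(b)** The $a_k$ are bounded. Here and in Appendix C, we discard the terms with $k\le2s+2$ at a bounded cost. This removes the effect of a short first run.

Put $m=k+2s$. The difference $a_{m+1}-a_m$ vanishes if $m$ and $m+1$ lie in the same run. Consider a run of mode $i$ ending at $b$, followed by a run of mode $l$ starting at $b'\in\{b+1,b+2\}$. This transition contributes the terms with $b\le m<b'$.

For these terms, the left factors have indices in
$$
[m-2s,\,m-q]\subset[b-2s,\,b],
$$
and the right factors have indices in
$$
[m+1+q,\,m+1+s]\subset[b',\,b'+s].
$$
By (P2), they equal $\bar\Theta_i$ and $\bar\Theta_l$ respectively. The differences add up to $a_{b'}-a_b=\Theta_l-\Theta_i$. The transition thus contributes
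$$
\bar\Theta_i^{\otimes2\rho}\otimes(\Theta_l-\Theta_i)\otimes\bar\Theta_l^{\otimes\rho}.
$$
Only a bounded number of transitions are cut off at the ends of the sum, and (6) follows.

**(c)** Fix $i\ne l$. Since $L_i^*(\Theta_l)=0$, we can write $L_i^*(x)=h^{\rm T}(x)(\Theta_l-x)$, where $h$ is a vector polynomial of degree at most $\rho-1$. There is a linear functional that sends
$$
\bar x^{\otimes(\rho-1)}\otimes v\otimes\bar x'^{\,\otimes\rho}\ \longmapsto\ h^{\rm T}(x)\,v\;L_l^*(x').
$$
Its value on $c_{i'l'}$ is zero if $l'\ne l$, and is $L_i^*(\Theta_{i'})=\delta_{ii'}$ if $l'=l$. These functionals form a dual system, which proves independence. ∎

## Appendix C. Proof of Proposition 3

Fix a candidate $\xi$. Put
$$
r_j(x)=L_j(x)(x-\vartheta_j),\qquad \varepsilon=\bar F_K(\xi)+1,\qquad d_i=d_i(\xi).
$$
We write $X\lesssim Y$ for $X\le C(1+\|\xi\|)^\gamma Y$, with constants independent of $\xi$, $K$ and the switching signal. Throughout, $z$ is replaced by $a$, as Proposition 2(a) permits. Each factor in (8) then has norm $\lesssim1$. The same bound holds for the Lipschitz constants of the $L_j$ on the convex hull of all $\Theta_i$ and $\vartheta_j$.

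**Step 1: consequences of $U_j$.** By (6),
$$
\Big\|\mathrm E\,U_j-\sum_{i\ne l}\nu_{il}\,r_j(\Theta_i)\otimes c_{il}\Big\|\lesssim1. \tag{C1}
$$
Proposition 2(c) gives $\nu_{il}\|r_j(\Theta_i)\|\lesssim\varepsilon$. Since $\nu_i\le1+\sum_l\nu_{il}$, we get
$$
\nu_i\|r_j(\Theta_i)\|\lesssim\varepsilon. \tag{C2}
$$
For $i\ne l$, use the identity
$$
L_j(\Theta_i)L_j(\Theta_l)(\Theta_i-\Theta_l)=L_j(\Theta_l)\,r_j(\Theta_i)-L_j(\Theta_i)\,r_j(\Theta_l).
$$
Together with (C2) and $\nu_{il}\le\min(\nu_i,\nu_l)$, it yields
$$
\nu_{il}\,|L_j(\Theta_i)L_j(\Theta_l)|\lesssim\varepsilon. \tag{C3}
$$

**Step 2: the terms of $V_j$.** Call $[k+s,k+2s]$ the centre of the $k$-th term. There are three cases.

*(i) The whole interval $[k,k+H]$ lies in a run of mode $i$.* The term equals
$$
L_j(\Theta_i)^2\,r_j(\Theta_i)\big(1,\ r_j^{\rm T}(\Theta_i)\big).
$$
The number of such terms differs from $K_i$ by at most $H\nu_i+2s+2$.

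*(ii) The centre lies in a run of mode $i$, but the whole interval does not.* The term contains the factor $e_j[k+s]=r_j(\Theta_i)$. There are at most $2(H+1)\nu_i$ such terms. By (C2), their sum has norm $\lesssim\varepsilon$.

*(iii) The centre does not lie in one run.* It then contains indices $m$ and $m+1$ with $b\le m<b'$, for some transition $i\to l$ as in Appendix B. Since $k+s\le m\le k+2s-1$,
$$
[k,\,k+s-q]\subset[b-2s,\,b],\qquad [k+2s+q,\,k+3s]\subset[b',\,b'+2s].
$$
The term therefore contains the factor
$$
L_j[k]\,L_j[k+2s+q]=L_j(\Theta_i)L_j(\Theta_l).
$$
Each transition accounts for at most $s+1$ such terms. By (C3), their sum has norm $\lesssim\varepsilon$.

For $\xi=\xi^*$, all the values $r_j(\Theta_i)$ vanish, and so do all the products $L_j(\Theta_i)L_j(\Theta_l)$ with $i\ne l$. Every term in (i)–(iii) is then zero. With (C1), this proves $\bar F_K(\xi^*)\le C$.

For general $\xi$, the three cases and (C2) give
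$$
\Big\|\sum_iK_i\,L_j(\Theta_i)^2\,r_j(\Theta_i)\big(1,\ r_j^{\rm T}(\Theta_i)\big)\Big\|\lesssim\varepsilon. \tag{C4}
$$

**Step 3: a quadratic bound.** Take the trace of the last $n$ columns in (C4) and sum over $j$:
$$
\sum_iK_i\sum_jL_j(\Theta_i)^4\,\|\Theta_i-\vartheta_j\|^2\lesssim\varepsilon .
$$
Since $\sum_jL_j\equiv1$, we have $\sum_jL_j^4\ge\binom{n+\rho}{\rho}^{-3}$ everywhere. Hence
$$
\sum_iK_id_i^2\lesssim\varepsilon. \tag{C5}
$$

**Step 4: a linear bound.** Let $2g$ be the smallest distance between modes, with $g=1$ if $N=1$. Fix $i$. If $d_i\ge g$, then (9) follows from (C5).

Otherwise, let $\vartheta_j$ be a point nearest to $\Theta_i$. The first column of (C4) reads
$$
\Big\|\sum_lK_l\,L_j(\Theta_l)^3(\Theta_l-\vartheta_j)\Big\|\lesssim\varepsilon. \tag{C6}
$$
We claim that $|L_j(\Theta_l)|\lesssim d_l$ for $l\ne i$. If a point nearest to $\Theta_l$ is different from $\vartheta_j$, then $L_j$ vanishes there, and the Lipschitz bound proves the claim. If $\vartheta_j$ is nearest to $\Theta_l$, then $d_l\ge2g-d_i>g$, and the claim follows from $|L_j(\Theta_l)|\lesssim1$.

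So each term of (C6) with $l\ne i$ has norm $\lesssim K_ld_l^2$. Also $|L_j(\Theta_i)^3-1|\lesssim d_i$, because $L_j(\vartheta_j)=1$. Therefore
$$
K_id_i\lesssim\varepsilon+\sum_lK_ld_l^2\lesssim\varepsilon,
$$
which is (9). ∎

## Appendix D. Proof of Theorem 1

The residuals (8) are linear in the sums (5). Increasing $\gamma$ if necessary, we have for all $\xi$
$$
|F_K(\xi)-\bar F_K(\xi)|\le C(1+\|\xi\|)^\gamma\eta_K. \tag{D1}
$$
Put $\zeta=1+\eta_K/\sqrt K$. If $M\ge N$, comparison with $\xi^*$ gives
$$
F_K(\hat\xi_K)+\sqrt K\,\|\hat\xi_K\|\le C\zeta\sqrt K. \tag{D2}
$$
Thus $\|\hat\xi_K\|\le C\zeta$, and (D1) gives $\bar F_K(\hat\xi_K)\le C\zeta^{\gamma+1}\sqrt K$. By (9),
$$
K_i\,d_i(\hat\xi_K)\le C\zeta^{2\gamma+1}\sqrt K .
$$
By Proposition 2(a), $\mathrm E\,\zeta^2$ is bounded and $\zeta=o(\ln K)$ almost surely. Chebyshev's inequality proves (a), and the almost sure bound proves (b).

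For (c), inequality (D2) shows that $M=N$ passes the test defining $\hat N_K$ for all large $K$. Suppose a candidate $\xi$ with fewer than $N$ points also passes. Then $\|\xi\|\le\ln^2K$. By (D1) and (9), every $K_id_i(\xi)$ is at most $\sqrt K$ times a fixed power of $\ln K$. Two modes share a nearest point, so $d_i(\xi)\ge g$ for some $i$. For large $K$ this contradicts $K_i\ge K^{1/2+\epsilon}$.

Hence $\hat N_K=N$ eventually. By (b), each of the $N$ distinct modes is approached by one of at most $N$ estimated points. This gives convergence in Hausdorff distance. ∎

## Appendix E. Proof of Theorem 2

**(a)** All windows are kept. Since $qT\le\tau+2T$, inequality (12) gives $T_{\min}\ge(2s+2)T$. Every interval between consecutive switches therefore contains $2s+1$ windows, and Assumption 2 holds.

An interval of length $h$ contains at least $h/T-2$ windows. This is at least $h/(2T)$ when $h\ge4T$. Allowing for the first and last dwell intervals, we get $K_i\ge\mu_i(t)/(2T)-4$ with $K=\lfloor t/T\rfloor$. The claims follow from Theorem 1 and the bound $d_i(\hat\xi_K)=O_P(1)$ implied by (D2).

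If $\varphi$ is exciting on all time scales and (13) holds, then (12) is satisfied for small $T$.

**(b)** Choose $u\ne0$ with $2\|u\|\sup_t\|\varphi(t)\|\le w_{\max}$. Split time into *cells* $[(k-1)\tau,k\tau)$. Given numbers $x_k\in[0,1]$, take independent Bernoulli variables $\beta_k$ with means $x_k$. On cell $k$, set
$$
\Theta_{\kappa(t)}=x_ku,\qquad w(t)=\varphi^{\rm T}(t)u\,(\beta_k-x_k),\qquad\text{so that}\quad y(t)=\varphi^{\rm T}(t)u\,\beta_k. \tag{E1}
$$
Let $\mathcal F_t$ be generated by the $\beta_k$ of the cells that have begun by time $t$. For every fixed sequence $(x_k)$, condition (2) holds and $|w|\le w_{\max}$.

For $b\in\{0,1\}$, let $\pi_b$ put mass $2^{-2\rho}\binom{2\rho+1}{j}$ at the point $j/(2\rho+1)$, for each $j\in\{0,\dots,2\rho+1\}$ with $j\equiv b\pmod 2$. These are probability measures with disjoint supports of $\rho+1$ points each. A finite difference of order $2\rho+1$ annihilates polynomials of degree at most $2\rho$. So $\pi_0$ and $\pi_1$ give the same integral to every such polynomial.

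Group the cells into blocks of $2\rho$. On each block, independently, draw a common value of $x_k$ from $\pi_b$. Almost every resulting switching signal satisfies Assumption 1 and keeps each mode active for a positive fraction of the time.

The probability of any pattern of the $\beta_k$ in a block is the integral of a polynomial of degree $2\rho$. The law of $y$ is therefore the same for $b=0$ and $b=1$. By dominated convergence, a consistent estimator would converge in probability, under this one law, to two disjoint sets. This is impossible. ∎

## Appendix F. Proof of Theorem 3

We use the two-point method [19] with the construction (E1). Group the cells into blocks of $m=\Lambda/\tau$, and put $B=t/\Lambda$ and $p=\mu/t\in[B^{-1/2},1/2]$. Each block independently takes the value $x$ with probability $p$ and the value $1/2$ otherwise. Thus $\Theta_1=u/2$ and $\Theta_2=xu$. Compare $x=3/4$ with $x=3/4+h$, where
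$$
h=\big(2^{(m+6)/2}\,m\,p\sqrt B\big)^{-1}<1/8 .
$$

Under either choice, each pattern in a block has probability at least $2^{-m-1}$. The two laws of a block differ by at most $2mph$ in $\ell_1$ norm. Their chi-square divergence is thus at most $2^{m+3}m^2p^2h^2=1/(8B)$.

The Kullback–Leibler divergence of the whole record is then at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. So, for one of the two choices, $\|\hat\Theta_2-\Theta_2\|\ge h\|u\|/2$ with probability at least $3/8$.

Since $pB\ge32$, Chebyshev's inequality gives $\mu/2\le\mu_2(t)\le3\mu/2$ with probability at least $7/8$. Hence some deterministic switching signal in this range has conditional error probability at least $1/4$. Finally,
$$
\frac1{p\sqrt B}=\frac{\sqrt{\Lambda t}}{\mu}\ge\frac{\sqrt{\Lambda t}}{2\mu_2(t)},
$$
which gives the stated bound. ∎

## Appendix G. Proof of Theorem 4

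Take $u$ and the cells as in Appendix E. Let $m=\lceil T_{\min}/\tau\rceil$ and $0<a\le1/(3m)$. On cell $k$, the active mode is $a\sigma_ku$ with $\sigma_k\in\{-1,1\}$, and $\sigma_1$ is uniform. Given the whole past, draw $\beta_k\in\{-1,1\}$ with mean $a\sigma_k$, and set
$$
w(t)=\varphi^{\rm T}(t)u\,(\beta_k-a\sigma_k).
$$
Then (2) holds, $|w|\le w_{\max}$ and $y=\varphi^{\rm T}u\,\beta_k$. By excitation, the output on cell $k$ determines $\beta_k$.

Let $\mathcal B_k$ be generated by $\beta_1,\dots,\beta_k$. We construct the switching rule inductively so that, for every $k$:

- $\sigma_k$ is uniform given $\mathcal B_{k-1}$;
- a switch after cell $k$ has probability $a/2$ given $\mathcal B_k$.

Suppose the first property holds up to $k$ and the second up to $k-1$. Then $\beta_k$ is uniform given $\mathcal B_{k-1}$. By Bayes' rule, observing $\beta_k$ multiplies the conditional probability of each hidden history by $1+a\sigma_k\beta_k$. In particular,
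$$
\mathrm P(\sigma_k=\beta_k\mid\mathcal B_k)=(1+a)/2 .
$$
Each of these Bayes factors is at most $1+a$. So, given $\mathcal B_k$, the probability of a switch after one of the cells $k-m+1,\dots,k-1$ is at most
$$
\tfrac12\,ma(1+a)^m\le\tfrac16e^{1/3}<\tfrac14 .
$$

Let $E_k$ be the event that $\sigma_k=\beta_k$ and no such switch has occurred. Then $f_k=\mathrm P(E_k\mid\mathcal B_k)\ge1/4$, and $f_k$ is a function of the outputs seen so far. On $E_k$, switch after cell $k$ with probability $a/(2f_k)\le1$. Outside $E_k$, do not switch.

This moves conditional mass exactly $a/2$ from the sign $\beta_k$ to the opposite sign. Hence $\sigma_{k+1}$ is uniform given $\mathcal B_k$, which completes the induction.

Consecutive switches are at least $m$ cells apart. Whenever a switch is permitted, its probability given the whole past is at least $a/4$. The dwell lengths are thus dominated by $m$ plus independent geometric variables. Since the modes alternate, each is almost surely active for a positive fraction of the time.

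For every $a\in(0,1/(3m)]$, the $\beta_k$ are independent fair signs. The law of $y$ therefore does not depend on $a$, while the mode set $\{-au,au\}$ does. No estimator can be consistent. ∎
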